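\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs}
\usepackage[noend]{algorithmic}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\tO}{\widetilde O}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\gap}{\operatorname{gap}}

\title{Near-Optimal Private Spanning Trees and Single-Linkage Clusters\\ under Continual Observation, on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tree-based clustering of a public graph with $m$ edges whose private weights grow during $T$ steps. An answer must be published after each step, and one individual may change every weight by one. For every connected graph and every $T$, we determine, up to polylogarithmic factors, the smallest error with which a maximum spanning tree or the single-linkage hierarchy can be released. The results hold for streams fixed in advance, under $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$ and $0\le\delta\le\epsilon/(5\sqrt m)$. The optimal errors are given by forest-packing numbers of the graph and are attained in polynomial time. For $\delta>0$ and constant $\epsilon$, exact recovery of $k$ clusters needs an additive separation of order $\min\{T^{1/3},\sqrt m\}$, up to the same factors. A polylogarithmic one suffices if the clusters are also separated by a constant ratio.
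\end{abstract}

\section{Introduction}

A spanning tree of optimal weight is a compact summary of a weighted graph, and cutting it reveals clusters of any shape. Pinot, Morvan, Yger, Gouy-Pailler and Atif~\cite{PMYGA} proposed to use such trees when the topology is public and the weights are confidential. In their motivating example, the nodes are web pages and the weight of an edge counts the visitors common to its two ends. One visitor affects many edges, so two weight functions are neighbors when they are close in the $\ell_\infty$ norm.

Counts of this kind keep growing, and a service that clusters pages has to refresh its answer. There are two natural ways to do so privately. One can maintain a noisy counter on every edge, which is expensive on dense graphs. One can also recompute a private tree periodically, which is expensive over long periods. Which parts of a given graph should be treated in which way, and can any other method do better? We answer both questions up to polylogarithmic factors. We also find that it matters a great deal whether clusters are separated by a difference or, as in the homogeneity conditions of~\cite{PMYGA}, by a ratio.

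\medskip\noindent\textbf{Contributions:} Let the graph be connected, with $n$ nodes and $m$ edges, and let the stream of $T$ updates be fixed in advance. We assume $\epsilon\le1$ and $0\le\delta\le\epsilon/(5\sqrt m)$. The rates quoted here omit polylogarithmic factors and take $\epsilon$ constant.
\begin{enumerate}
\item For every graph and every $T$, we give a formula for the optimal error of a continually released spanning tree, and another for the single-linkage hierarchy (Theorems~\ref{thm:upper} and~\ref{thm:lower}). On the complete graph with $\delta>0$, the tree error is $n\min\{T,(nT)^{1/3},n\}$. For long streams this is $n^2$, whereas a single release costs $n^{3/2}$~\cite{PRWZ}.
\item For $\delta>0$ and $2\le k<n$, the additive separation needed to recover $k$ clusters exactly is $\min\{T^{1/3},\sqrt m\}$ on every graph (Theorem~\ref{thm:exact}). A single release needs only a logarithmic separation.
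\item A constant multiplicative slack removes the cost of time (Theorem~\ref{thm:ratio}). For $\delta>0$, the additive error of the hierarchy drops to $\sqrt n$, and clusters separated by a constant ratio need only a polylogarithmic additive separation.
\end{enumerate}

\section{Preliminaries}

\subsection{Notations}

Throughout, $G=(V,E)$ is a simple connected graph with $n\ge3$ nodes and $m$ edges. A \emph{stream} is a sequence $x_1,\dots,x_T\in[0,1]^E$. The weight function at time $t$ is $w_t=x_1+\dots+x_t$, with $w_0=0$. Weights are similarities, so we look for \emph{maximum} spanning trees. Our results with purely additive error transfer to minimum spanning trees on replacing $x_t$ by $1-x_t$.

The \emph{error of a spanning tree} $B$ for $w$ is $\max_{B'}w(B')-w(B)$, where $B'$ ranges over spanning trees. The \emph{single-linkage hierarchy} of $w$ is
\[
u_w(a,b)=\max_{P\text{ path from }a\text{ to }b}\ \min_{e\in P}w(e),\qquad a\ne b .
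\]
Two nodes are in the same cluster at level $\tau$ when $u_w(a,b)\ge\tau$. Any maximum spanning tree, with its weights, has the same hierarchy as the whole graph. Moreover $\|u_w-u_{w'}\|_\infty\le\|w-w'\|_\infty$. The \emph{error of a weighted tree} with hierarchy $\hat u$ is $\|\hat u-u_w\|_\infty$.

We write $r(U)$ for the largest size of a forest in $U\subseteq E$. We write $r^*(U)$ for the largest size of a subset of $U$ whose removal leaves $G$ connected. These are the rank functions of the graphic matroid and of its dual. The circuits of the first are the cycles of $G$, and those of the second are its minimal cuts.

\subsection{Differential privacy in evolving graphs}

\begin{definition}
Two streams are \emph{neighbors} if $\sum_t|x_t(e)-x'_t(e)|\le1$ for every edge $e$. An online algorithm $\mathcal A$ produces its $t$-th output after reading $x_1,\dots,x_t$. It is \emph{$(\epsilon,\delta)$-private} if, for all neighbors $x,x'$ and all sets $O$ of output sequences,
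\[
\mathbb P[\mathcal A(x)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(x')\in O]+\delta .
\]
\end{definition}

Neighbors satisfy $\|w_t-w'_t\|_\infty\le1$ at all times, which is the relation of~\cite{Pinot,PMYGA} with $\mu=1$. Our lower bounds use only neighbors that differ at a single step, so they also apply to event-level privacy.

We always assume $0<\epsilon\le1$ and $0\le\delta\le\epsilon/(5\sqrt m)$, and we set
\[
\varphi(d)=\begin{cases}d&\text{if }\delta=0,\\ \sqrt d&\text{if }\delta>0.\end{cases}
\]
The letter $\beta\in(0,1)$ denotes a failure probability and $\gamma$ a multiplicative slack. The notation $\tO$ hides an absolute constant times a fixed power of $\ln(mT/\beta)+\ln(1/\delta)+\ln(1/\gamma)$. The last two terms are omitted when $\delta$ or $\gamma$ is zero or absent.

Our algorithms are assembled from four standard mechanisms, which we call \emph{units}.

\begin{theorem}[\cite{DNPR,CSS,MT,DR}]\label{thm:units}
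Let $\epsilon_0,\beta_0\in(0,1]$ and $\sigma=C\ln^3(2mT/\beta_0)/\epsilon_0$, for a suitable absolute constant $C$. Each of the following can be done $(\epsilon_0,0)$-privately, with the stated accuracy holding with probability at least $1-\beta_0$.
\begin{itemize}
\item \emph{Counter} (binary-tree mechanism): for one edge $e$, report $w_t(e)$ within $\sigma$ at all times.
\item \emph{Measurement} (Laplace mechanism): for one edge and one time, report $w_t(e)$ within $\sigma$.
\item \emph{Selection} (exponential mechanism): for one time and one nonempty $A\subseteq E$, return an edge of $A$ whose weight is within $\sigma$ of the maximum, or of the minimum, over $A$.
\item \emph{Threshold} (sparse vector technique): given $\tau$ and a function $Q$ that is $2$-Lipschitz for $\ell_\infty$, watch the stream from a given time on and fire at most once. The unit fires at $t$ only if $Q(w_t)>\tau-\sigma$, and lets $t$ pass only if $Q(w_t)<\tau+\sigma$.
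\end{itemize}
\end{theorem}

\begin{theorem}[Composition~\cite{DRV,DR}]\label{thm:comp}
The adaptive composition of $\ell$ mechanisms that are $(\epsilon/\ell,\delta/\ell)$-private is $(\epsilon,\delta)$-private. For $\delta>0$, so is that of $\ell$ mechanisms that are $(\epsilon/\sqrt{8\ell\ln(2/\delta)},\,\delta/(2\ell))$-private.
\end{theorem}

In our algorithms, each unit is chosen from the outputs of units that have already finished. As the stream is fixed, Theorem~\ref{thm:comp} applies. A union bound then gives the following rule, for $\ell$ at most polynomial in $m$, $T$ and $1/\gamma$:
\begin{equation}\label{eq:budget}
\begin{gathered}
\text{$\ell$ units can be run $(\epsilon,\delta)$-privately so that, with probability at least $1-\beta$,}\\
\text{all are accurate to some $\sigma=\tO(\varphi(\ell)/\epsilon)$, where $\sigma\ge1$.}
\end{gathered}
\end{equation}

\subsection{Private trees and continual release}

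Privacy of edge weights was introduced by Sealfon~\cite{Sealfon}, for $\ell_1$ neighbors. Recent lower bounds in that model concern spanning trees, matchings and Dasgupta's clustering objective~\cite{DGUWZ,IPR}. For $\ell_\infty$ neighbors, Pinot's algorithm PAMST~\cite{Pinot,PMYGA} builds a tree by repeated noisy selections, and we use the same greedy step. Hlad\'ik and T\v etek~\cite{HT} showed that for $\delta=0$ the optimal error on a given graph is governed by the largest number of edges in which two spanning trees differ. Pagh, Retschmeier, Wu and Zhang~\cite{PRWZ} obtained the worst-case rate $n^{3/2}$, up to logarithms, for $\delta>0$. All these results concern a single release.

Continual release goes back to~\cite{DNPR,CSS}. Fichtenberger, Henzinger and Ost~\cite{FHO} release numerical statistics of evolving graphs, including the weight of a minimum spanning tree, under edge and node privacy. Their use of the sparse vector technique for monotone statistics underlies Theorem~\ref{thm:ratio}. See also~\cite{LWY} on relative error.

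The closest earlier work is by Jain, Raskhodnikova, Sivakumar and Smith~\cite{JRSS}. They proved that tracking the largest of $d$ counters costs about $\min\{T^{1/3},\sqrt d\}$ for $\delta>0$, so that the better of counting and recomputing is optimal. Their problem is essentially our tree problem on a cycle. We borrow their idea of loading a dataset at the start of a stream and probing it with public updates. Our probes are analyzed by fingerprinting~\cite{BUV}, in the Bayesian form of~\cite{SU}. What is new here is the matroid decomposition that combines counting and recomputing within one graph, the probes that match it on every graph, and the results on clusters. We know of no earlier tight bounds for the continual release of trees on general graphs, or of single-linkage clusters, under weight privacy.

\section{Differentially-private tree-based clustering over time}

We first define the two graph parameters that govern the error. We then show how to compute an optimal tree from a few weights, describe the private algorithm, and state matching bounds. The last subsection deals with clusters.

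\subsection{Packing numbers}

\begin{definition}[Optional set]
A set $U\subseteq E$ is \emph{optional} if it is contained in some spanning tree and disjoint from some other. Equivalently, $U$ is a forest and $G-U$ is connected.
\end{definition}

Subsets of optional sets are optional. For any two spanning trees $B,B'$, the set $B\setminus B'$ is optional.

\begin{definition}[Packing numbers]
For $j\ge1$, let $q_j$ be the largest $q$ such that $G$ has $j$ pairwise disjoint optional sets of size $q$. Let $f_j$ be the largest $f$ such that $G$ has $j$ edge-disjoint forests of size $f$. Set
\[
\sS=\max_{1\le j\le T}\ q_j\min\Big\{\frac{\varphi(jq_j)}{\epsilon},\frac Tj\Big\},
\qquad
\sH=\max_{1\le j\le T}\ \min\Big\{\frac{\varphi(jf_j)}{\epsilon},\frac Tj\Big\}.
\]
\end{definition}

The number $q_1$ is the parameter of~\cite{HT}. The others measure how much more of the graph can be exposed over time. In $T$ steps, public updates can bring $j$ different sets to the foreground, moving the weights by about $T/j$ each time. The released trees then carry information on $jq_j$ weights.

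The algorithm exploits the fact that, once a few optional sets are removed, the remaining edges have a simple structure. This follows from Edmonds' matroid intersection theorem, applied to the graphic matroid and its dual.

\begin{theorem}[\cite{Edmonds}]\label{thm:edmonds}
For $F\subseteq E$, the largest size of an optional subset of $F$ equals the minimum of $r(U)+r^*(U^*)$ over partitions $F=U\sqcup U^*$. A largest subset and a minimizing partition can be found in polynomial time.
\end{theorem}

\subsection{Deterministic trees from a few weights}

Let $U,U^*$ be disjoint edge sets. The procedure $\textsc{Sketch}(U,U^*,w)$ builds two sets, both initially empty.
\begin{itemize}
\item While some edge of $U\setminus I$ can be added to $I$ without closing a cycle, it selects a heaviest such edge and adds it to $I$.
\item While some edge of $U^*\setminus I^*$ can be added to $I^*$ with $G-I^*$ remaining connected, it selects a lightest such edge and adds it to $I^*$.
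\end{itemize}
It then measures the weight of each edge of $I\cup I^*$, obtaining $\hat w$. In total it uses $2(r(U)+r^*(U^*))$ units.

\begin{lemma}\label{lem:sketch}
Suppose that all units of $\textsc{Sketch}(U,U^*,w)$ are accurate to $\sigma>0$. Let $v$ satisfy $\|v-w\|_\infty\le\eta$, and put $s=2\sigma+\eta$. Extend $\hat w$ arbitrarily to $E\setminus(U\cup U^*)$. Let $B$ maximize $\hat w$, over the edges where it is defined, among spanning trees that contain $U^*\setminus I^*$ and avoid $U\setminus I$.

Then $B$ exists, and it is a maximum spanning tree for a weight function $w'$ that equals $\hat w$ wherever $\hat w$ is defined and satisfies $|w'-v|\le2s$ on $U\cup U^*$.
\end{lemma}

\begin{proof}
Put $w'=v-2s$ on $U\setminus I$, $w'=v+2s$ on $U^*\setminus I^*$, and $w'=\hat w$ elsewhere. On $I\cup I^*$ we have $|w'-v|\le\sigma+\eta$.

Let $e\in U\setminus I$. The edges added to $I$ while $e$ was still eligible contain a path between the ends of $e$. Each such edge $f$ satisfies
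\[
w'(f)\ge w(f)-\sigma\ge w(e)-2\sigma\ge v(e)-s>w'(e).
\]
So $e$ is the unique lightest edge of a cycle, and no $w'$-maximum spanning tree contains it.

In the same way, $e\in U^*\setminus I^*$ forms a minimal cut with some of the edges added to $I^*$ while $e$ was eligible. These satisfy $w'(f)\le v(e)+s<w'(e)$. So $e$ is the unique heaviest edge of a cut, and every $w'$-maximum spanning tree contains it.

Thus all $w'$-maximum spanning trees satisfy the constraints on $B$. Among trees that satisfy them, the $w'$-weight and the $\hat w$-weight differ by a constant.
\end{proof}

\subsection{The private algorithm}

Algorithm~\ref{alg} has two modes. In \emph{tree mode}, a set is called \emph{admissible} if it is optional. In \emph{hierarchy mode}, it is admissible if it is a forest. The algorithm peels off largest admissible sets. The first ones get counters, with a precision that depends on their position in the peeling. The remaining edges are sketched periodically.

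\begin{algorithm}[ht]
\caption{\textsc{PeelTree}$(G,T,\epsilon,\delta,\beta)$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $E_1=E$. For $j=1,2,\dots$, let $O_j$ be a largest admissible subset of $E_j$, and set $g_j=|O_j|$ and $E_{j+1}=E_j\setminus O_j$.
\STATE Let $J$ be the least power of two with $g_J=0$ or $\varphi(Jg_J)/\epsilon>T/J$.
\STATE If $J=1$, output a fixed spanning tree with zero weights at all times, and stop.
\STATE In tree mode, split $E_J=U\sqcup U^*$ with $r(U)+r^*(U^*)=g_J$. In hierarchy mode, set $U=E_J$ and $U^*=\emptyset$.
\STATE Divide $\epsilon$, $\delta$ and $\beta$ equally among groups $j=1,2,4,\dots,J$.
\STATE Group $j<J$: run a counter $\hat w(e)$ for each $e\in E_j\setminus E_{2j}$.
\STATE Group $J$: run $\textsc{Sketch}(U,U^*,w_t)$ whenever $t\ge0$ is a multiple of $\lceil T/J\rceil$.
\STATE At each time, output the tree $B$ of Lemma~\ref{lem:sketch} for the current counters and the latest sketch (any tree if none exists). In hierarchy mode, output its weights $\hat w$ as well.
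\end{algorithmic}
\end{algorithm}

\subsection{Privacy and accuracy trade-off}

\begin{theorem}\label{thm:upper}
\textsc{PeelTree} is $(\epsilon,\delta)$-private and runs in time polynomial in $m$ and $T$. On every stream, with probability at least $1-\beta$, its error at all times is $\tO(\sS)$ in tree mode and $\tO(\sH)$ in hierarchy mode.
\end{theorem}

\begin{proof}
The sequence $g_j$ is nonincreasing, and $O_1,\dots,O_j$ are disjoint. Hence $g_j\le q_j$ in tree mode and $g_j\le f_j$ in hierarchy mode, with equality for $j=1$. Since $g_j=0$ for $j>m$, we have $J\le2m$. The running time follows from Theorem~\ref{thm:edmonds}.

If $J=1$, the data are not read. In tree mode the error is at most $q_1T$, and in hierarchy mode it is at most $T$. By the definition of $J$, these are the terms $j=1$ of $\sS$ and $\sH$.

Let $J\ge2$. There are $O(\log m)$ groups. Group $j<J$ has at most $jg_j$ units. Group $J$ has at most $2(J+1)g_J$ units. Apply~\eqref{eq:budget} within each group and the first part of Theorem~\ref{thm:comp} across groups. The algorithm is then $(\epsilon,\delta)$-private. With probability at least $1-\beta$, all units of each group $j$ are accurate to $\tO(\lambda_j)$, where $\lambda_j=\varphi(jg_j)/\epsilon$.

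For a group $j<J$, the definition of $J$ gives $1\le\lambda_j\le T/j$. In particular $j\le T$. It follows that
\begin{equation}\label{eq:terms}
g_j\lambda_j\le\sS\ \text{ in tree mode},\qquad \lambda_j\le\sH\ \text{ in hierarchy mode}.
\end{equation}
Since $g_J\le g_{J/2}$, we have $\lambda_J\le2\lambda_{J/2}$. So~\eqref{eq:terms} also holds for $j=J$, up to a factor $2$.

Fix a time $t$. The latest sketch is at most $T/J$ steps old, and $T/J<\lambda_J$ unless $g_J=0$. Apply Lemma~\ref{lem:sketch} with $v=w_t$ and $\eta=T/J$. The output $B$ is a maximum spanning tree for some $w'$ such that
\[
|w'-w_t|=\tO(\lambda_j)\ \text{ on }E_j\setminus E_{2j}\ \ (j<J),\qquad |w'-w_t|=\tO(\lambda_J)\ \text{ on }E_J\ \text{ if }g_J\ge1 .
\]

In hierarchy mode, $g_J=0$ means $E_J=\emptyset$. The output carries the weights $w'$, so its hierarchy is $u_{w'}$. Its error is at most $\|w'-w_t\|_\infty=\tO(\sH)$.

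In tree mode, let $B^*$ be optimal for $w_t$. From $w'(B)\ge w'(B^*)$ we get
\[
w_t(B^*)-w_t(B)\le\sum_{e\in B\triangle B^*}|w'(e)-w_t(e)| .
\]
The sets $B\setminus B^*$ and $B^*\setminus B$ are optional, so $B\triangle B^*$ has at most $2g_j$ edges in $E_j$. Summing over the groups bounds the error by $\sum_j\tO(g_j\lambda_j)=\tO(\sS)$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for every $G$, $T$ and $(\epsilon,\delta)$-private algorithm.
\begin{enumerate}
\item If the algorithm outputs spanning trees, then for some stream and some time its expected error is at least $c\,\sS$.
\item If it outputs estimates $\hat u_t$ of the hierarchy, then for some stream, time and pair of nodes, $\Ex|\hat u_t(a,b)-u_{w_t}(a,b)|\ge c\,\sH$.
\end{enumerate}
\end{theorem}
\begin{proof}See supplementary material.\end{proof}

The two theorems match. Indeed, take $\beta=1/(mT)$ and clip released weights to $[0,T]$. The failure event then adds at most $1$ to the expected error. We have $\sH\ge1$, and $\sS\ge1$ unless $G$ is a tree, in which case the tree error is zero.

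\subsection{Recovering clusters}

Fix $2\le k\le n-1$. A \emph{$k$-partition} $\Pi$ divides $V$ into $k$ parts, each inducing a connected subgraph. Let $\theta_\Pi(w)$ be the largest $\theta$ such that each part is connected by its own edges of weight at least $\theta$. Let $c_\Pi(w)$ be the largest weight of an edge between two parts. For $\gamma\ge0$, put
\[
\gap^\gamma_\Pi(w)=\frac{\theta_\Pi(w)}{1+\gamma}-c_\Pi(w).
\]
This function is $2$-Lipschitz for $\ell_\infty$. If $\gap^0_\Pi(w)>0$, then the parts of $\Pi$ are the single-linkage clusters at level $\theta_\Pi(w)$. Partitions at different levels are nested, so at most one $k$-partition has a positive gap. It is obtained by deleting the $k-1$ lightest edges of a maximum spanning tree.

\begin{definition}[Recovery]
Let $\Delta>0$. An algorithm \emph{recovers $(\gamma,\Delta)$-separated clusters with confidence $1-\beta$} if, on every stream, the following holds with probability at least $1-\beta$. Whenever a $k$-partition $\Pi$ has $\gap^\gamma_\Pi(w_t)\ge\Delta$, the output at time $t$ is $\Pi$.
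\end{definition}

Privacy is required on all streams, whether or not they contain separated clusters. For a single release, the propose-test-release method~\cite{DL} gives a fifth unit.

\begin{lemma}[Stability test]\label{lem:ptr}
For one time $t$ and $\delta_0\in(0,1)$, there is an $(\epsilon_0,\delta_0)$-private mechanism that returns $\Pi$ with probability at least $1-\beta_0$ whenever $\gap^0_\Pi(w_t)\ge2+(2/\epsilon_0)\ln(1/(\delta_0\beta_0))$.
\end{lemma}

\begin{proof}
Let $g=\max\{0,\max_\Pi\gap^0_\Pi(w_t)\}$. Return the partition with positive gap if there is one and $g+\mathrm{Lap}(2/\epsilon_0)\ge2+(2/\epsilon_0)\ln(1/\delta_0)$. Otherwise return $\bot$. Accuracy is a Laplace tail bound.

Consider two neighbors. If $g>2$ for one of them, the same partition has a positive gap for both, and the output is a fixed function of an $\epsilon_0$-private test. Otherwise both return $\bot$ with probability at least $1-\delta_0/2$.
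\end{proof}

For $\delta>0$, rule~\eqref{eq:budget} therefore extends to stability tests. Here accuracy $\sigma$ means that a partition with gap at least $\sigma$ is returned.

\begin{theorem}\label{thm:exact}
Let $\delta>0$, $2\le k\le n-1$ and
\[
\sK=\min\big\{T,\ (T/\epsilon^2)^{1/3},\ \sqrt m/\epsilon\big\}.
\]
A polynomial-time $(\epsilon,\delta)$-private algorithm recovers $(0,\Delta)$-separated clusters with confidence $1-\beta$ for some $\Delta=\tO(\sK)$. Conversely, every $(\epsilon,\delta)$-private algorithm that recovers them with confidence $0.99$ has $\Delta\ge c\,\sK$, for an absolute constant $c>0$.
\end{theorem}
\begin{proof}See supplementary material.\end{proof}

The lower bounds rely on small differences between large weights. Our last theorem shows that the cost of time disappears when such differences need not be resolved.

\begin{theorem}\label{thm:ratio}
Let $0<\gamma\le1$. The following algorithms are $(\epsilon,\delta)$-private and run in time polynomial in $m$, $T$ and $1/\gamma$.
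\begin{enumerate}
\item There is an algorithm that outputs weighted spanning trees whose hierarchies satisfy
\[
|\hat u_t-u_{w_t}|\le\gamma\,u_{w_t}+\tO\big(\varphi(n/\gamma)/\epsilon\big)
\]
for all times and pairs, with probability at least $1-\beta$.
\item For $\delta>0$ and $2\le k\le n-1$, there is an algorithm that recovers $(\gamma,\Delta)$-separated clusters with confidence $1-\beta$ for some $\Delta=\tO(1/(\epsilon\sqrt\gamma))$.
\end{enumerate}
Conversely, let $\gamma\le10^{-3}$. If an $(\epsilon,\delta)$-private algorithm satisfies $\Ex|\hat u_t-u_{w_t}|\le\gamma u_{w_t}+\alpha$ for all streams, times and pairs, then $\alpha\ge c\min\{T,\varphi(n)/\epsilon\}$, for an absolute constant $c>0$.
\end{theorem}
\begin{proof}See supplementary material.\end{proof}

\section{Examples}

Table~\ref{tab} evaluates the formulas on three graphs. In a cycle, the nonempty optional sets are the single edges. In a square grid, the horizontal edges outside the first row form an optional set of size $\Theta(n)$, and $jq_j\le jf_j\le m\le2n$. The complete graph has at least $n-1$ disjoint matchings of size $\lfloor n/2\rfloor$, each of which is optional.

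\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Graph & Tree error $\sS$ & Hierarchy error $\sH$ & Separation $\sK$\\
\midrule
Cycle & $\min\{T^{1/3},\sqrt n\}$ & $\min\{T,\sqrt n\}$ & $\min\{T^{1/3},\sqrt n\}$\\
Square grid & $n\min\{T,\sqrt n\}$ & $\min\{T,\sqrt n\}$ & $\min\{T^{1/3},\sqrt n\}$\\
Complete & $n\min\{T,(nT)^{1/3},n\}$ & $\min\{T,(nT)^{1/3},n\}$ & $\min\{T^{1/3},n\}$\\
\bottomrule
\end{tabular}
\caption{Values up to constant factors, for $\delta>0$ and $\epsilon=1$.}\label{tab}
\end{table}

On graphs of uneven density, the peeling improves the guarantee by a polynomial factor. Take a grid on $n$ nodes that shares one node with a clique on $n^{3/4}$ nodes, with $\delta>0$, $\epsilon=1$ and $T\ge n^2$. Here $q_j\le2n/j+n^{3/4}$ and $jq_j\le m=O(n^{3/2})$, so $\sS=\Theta(n^{3/2})$. Counters of equal precision on all edges guarantee only $\tO(n^{7/4})$, and the guarantee of periodic recomputation grows without bound in $T$.

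\section{Conclusion}

We have determined, up to polylogarithmic factors and on every connected graph, the cost of publishing private spanning trees and single-linkage hierarchies after every update. For $\delta>0$ we have done the same for exact recovery of clusters. With purely additive guarantees, the cost of time is polynomial on dense graphs. With a constant multiplicative slack, it is polylogarithmic.

We have not determined the logarithmic factors, and we have not treated streams chosen in reaction to earlier outputs. The characterization also depends on the matroid structure of spanning trees, and we leave open its analogue for general combinatorial problems.

\newpage
\section*{SUPPLEMENTARY MATERIAL}

\section{Proofs regarding trees and hierarchies}

\subsection{Two lemmas}

The first lemma is a form of the known lower bounds for one-way marginals~\cite{BUV,SU}. We prove it in the form we need. For $Z\in\{\pm1\}^{N\times d}$, let $z_e$ be the mean of column $e$.

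\begin{lemma}\label{lem:marg}
Let $1\le d\le m$ and $1\le N\le\max\{1,\varphi(d)/(7\epsilon)\}$. Let $a(Z)\in\{\pm1\}^d$ be $(\epsilon,\delta)$-private with respect to the replacement of one row of $Z$. Then for some $Z$,
\begin{equation}\label{eq:regret}
\frac1d\sum_e\Ex\big[\,|z_e|-a_ez_e\,\big]>\frac1{16}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case $N=1$.} Take $Z$ uniform, and let $P_\pm=\mathbb P[a_e=1\mid z_e=\pm1]$. Privacy gives $P_+\le e^\epsilon P_-+\delta$ and $1-P_-\le e^\epsilon(1-P_+)+\delta$. Adding these,
\[
\Ex[a_ez_e]=P_+-P_-\le\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}<0.6 .
\]
Since $|z_e|=1$, this proves~\eqref{eq:regret}.

\emph{Case $N\ge2$, $\delta=0$.} Let all rows equal a uniform $z\in\{\pm1\}^d$. Let $a'$ be the output on a fixed matrix, independent of $z$. By group privacy, the relative entropy of $(z,a)$ with respect to $(z,a')$ is at most $\epsilon N$. Also $\Ex e^{\lambda\langle a',z\rangle}\le e^{\lambda^2d/2}$ for every $\lambda>0$. The variational inequality for relative entropy gives $\lambda\,\Ex\langle a,z\rangle\le\epsilon N+\lambda^2d/2$. Optimizing over $\lambda$ yields $\Ex\langle a,z\rangle\le\sqrt{2d\epsilon N}<0.6\,d$, which proves~\eqref{eq:regret}.

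\emph{Case $N\ge2$, $\delta>0$.} Suppose that~\eqref{eq:regret} fails for all $Z$. Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw independent entries $Z_{ie}$ with mean $p_e$. Then $\Ex|z_e|\ge\Ex|p_e|=1/2$, so $\Ex\langle a,z\rangle\ge7d/16$. Laplace's rule of succession gives $\Ex[p_e\mid Z]=Nz_e/(N+2)$. With $X_i=\langle a(Z),Z_i-p\rangle$, where $Z_i$ is row $i$, we obtain
\[
\sum_{i=1}^N\Ex X_i=\frac{2N}{N+2}\,\Ex\langle a,z\rangle\ge\frac{7d}{24}.
\]

Let $Z^{(i)}$ be $Z$ with row $i$ redrawn given $p$, and put $Y_i=\langle a(Z^{(i)}),Z_i-p\rangle$. Then $\Ex Y_i=0$ and $\Ex Y_i^2\le d$, so $\Ex Y_i^+=\Ex Y_i^-\le\sqrt d/2$. Both $X_i$ and $Y_i$ are bounded by $2d$ in absolute value. Privacy, applied conditionally on $p$, $Z$ and $Z^{(i)}$, gives
\[
\Ex X_i^+\le e^\epsilon\,\Ex Y_i^++2d\delta,\qquad \Ex X_i^-\ge e^{-\epsilon}\,\Ex Y_i^--2d\delta .
\]
Hence $\Ex X_i\le\sinh(\epsilon)\sqrt d+4d\delta\le2\epsilon\sqrt d$, using $\delta\le\epsilon/(5\sqrt d)$. It follows that $N\ge7\sqrt d/(48\epsilon)>\sqrt d/(7\epsilon)$, a contradiction.
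\end{proof}

The second lemma places the matrix in a stream.

\begin{lemma}\label{lem:embed}
Let $D\subseteq E$ have size $d\ge1$. Let $1\le j\le T$ and $h_1,\dots,h_j\in\{-1,0,1\}^E$. There is an integer $N$ that satisfies the hypothesis of Lemma~\ref{lem:marg} and
\[
N\ge\tfrac1{14}\min\{\varphi(d)/\epsilon,\ T/j\},
\]
and there is a map from matrices $Z\in\{\pm1\}^{N\times D}$ to streams, with two properties. Replacing a row changes only one step. Moreover, with $z_e=0$ for $e\notin D$ and $b_i=(8i+1)N/18$,
\begin{equation}\label{eq:probe}
w_{iN}(e)=b_i+\frac N{18}\big(4h_i(e)+z_e\big),\qquad 1\le i\le j .
\end{equation}
\end{lemma}

\begin{proof}
Take $N=\max\{1,\lfloor\min\{\varphi(d)/(7\epsilon),T/j\}\rfloor\}$, so that $jN\le T$. Put $h_0=0$, and $Z_{te}=0$ for $e\notin D$. For $(i-1)N<t\le iN$, set
\[
x_t(e)=\tfrac29\big(2+h_i(e)-h_{i-1}(e)\big)+\begin{cases}(1+Z_{te})/18&\text{if }i=1,\\ 0&\text{if }i>1.\end{cases}
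\]
Set $x_t=0$ for $t>jN$. All entries lie in $[0,1]$, and summing gives~\eqref{eq:probe}.
\end{proof}

We call $y_i=4h_i+z$ the \emph{normalized weight} at probe $i$. It lies in $[3,5]$, $[-1,1]$ or $[-5,-3]$ according as $h_i$ is $1$, $0$ or $-1$. Any sign vector computed from the outputs of a private algorithm on these streams is private with respect to the rows, so Lemma~\ref{lem:marg} applies to it.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Trees.} Fix $j\le T$ with $q=q_j\ge1$, and disjoint optional sets $U_1,\dots,U_j$ of size $q$. The data will be placed on part of these sets. Each probe must compare its data edges with edges that carry no data, although the $U_i$ may cover the whole graph. A random coloring provides such edges.

For each $i$, take a spanning tree $B_i$ disjoint from $U_i$. Extend $U_i$ to a spanning tree $U_i\cup C_i$ with $C_i\subseteq B_i$. Then $B_i\setminus C_i$ has $q$ edges. Color every edge of $G$ red or blue, independently and uniformly. Let $P_i$ be the set of blue edges of $B_i\setminus C_i$, and let $A_i=B_i\setminus P_i$.

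The forest $A_i$ contains $C_i$, so it extends to a spanning tree $A_i\cup W_i$ with $W_i\subseteq U_i$ and $|W_i|=|P_i|$. Choose $W_i$ by a fixed rule that depends only on $P_i$. It is then independent of the colors on $U_i$. Let $D_i$ be the set of red edges of $W_i$, so that $\Ex|D_i|=q/4$. Fix a coloring for which $D=\bigsqcup_iD_i$ has size $d\ge jq/4$. By construction:
\[
A_i\cup P_i\text{ is a spanning tree},\qquad A_i\cup D_i\text{ is a forest},\qquad P_i\cap D=\emptyset .
\]

Apply Lemma~\ref{lem:embed} with $h_i=1$ on $A_i$, $h_i=0$ on $P_i\cup D_i$, and $h_i=-1$ elsewhere. The normalized weight $y_i$ is positive on $A_i$, zero on $P_i$, equal to $z$ on $D_i$, and negative elsewhere.

The forest $A_i\cup\{e\in D_i:z_e>0\}$ extends to a spanning tree by edges of $P_i$. So the optimal normalized weight is at least $y_i(A_i)+\sum_{e\in D_i}z_e^+$. On the other hand, the tree $\hat B_i$ output at time $iN$ has normalized weight at most $y_i(A_i)+\sum_{e\in D_i\cap\hat B_i}z_e$.

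For $e\in D_i$, set $a_e=1$ if $e\in\hat B_i$ and $a_e=-1$ otherwise. All spanning trees have the same size, so the offset $b_i$ cancels. The error at time $iN$ is therefore at least
\[
\frac N{18}\sum_{e\in D_i}\Big(z_e^+-\frac{1+a_e}2\,z_e\Big)=\frac N{36}\sum_{e\in D_i}\big(|z_e|-a_ez_e\big).
\]
By Lemma~\ref{lem:marg}, for some $Z$ the expected errors at the $j$ probes sum to more than $Nd/576$. One of them exceeds $Nq/2304$. Finally $\varphi(d)\ge\varphi(jq)/4$, so $N\ge\frac1{56}\min\{\varphi(jq)/\epsilon,T/j\}$. Maximizing over $j$ gives the claim.

\paragraph{Hierarchies.} Fix $j\le T$ and disjoint forests $F_1,\dots,F_j$ of size $f_j\ge1$. Apply Lemma~\ref{lem:embed} with $D=\bigsqcup_iF_i$, and with $h_i=1$ on $F_i$ and $h_i=0$ elsewhere.

Let $e=\{v,v'\}\in F_i$. Every other path between its ends uses an edge outside $F_i$, and such an edge is lighter than $e$ at time $iN$. Hence $u_{w_{iN}}(v,v')=w_{iN}(e)$. Put
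\[
\hat z_e=\frac{18}N\big(\hat u_{iN}(v,v')-b_i\big)-4,
\]
and let $a_e$ be the sign of $\hat z_e$, with $a_e=1$ if $\hat z_e=0$. Then
\[
|z_e|-a_ez_e\le2|\hat z_e-z_e|=\frac{36}N\,\big|\hat u_{iN}(v,v')-u_{w_{iN}}(v,v')\big| .
\]
By Lemma~\ref{lem:marg}, for some $Z$, $i$ and $e$,
\begin{equation}\label{eq:hier}
\Ex\big|\hat u_{iN}(v,v')-u_{w_{iN}}(v,v')\big|>N/576 .
\end{equation}
Here $N\ge\frac1{14}\min\{\varphi(jf_j)/\epsilon,T/j\}$. Maximizing over $j$ finishes the proof. \qed

\section{Proofs regarding clusters}

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{Upper bound.} If $\epsilon T<1$, then $\sK=T$. No gap exceeds $T$, so $\Delta=2T$ works vacuously. Otherwise we use the better of two algorithms.

The first runs $m$ counters, accurate to $\sigma=\tO(\sqrt m/\epsilon)$ by~\eqref{eq:budget}. A partition with gap larger than $2\sigma$ has a positive gap for the noisy weights, and is found from their maximum spanning tree.

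The second takes $R=\lceil(\epsilon T)^{2/3}\rceil$. It runs a stability test at every multiple of $\lceil T/R\rceil$, starting from $0$, and repeats the latest result in between. These at most $R+1$ tests are accurate to $\sigma=\tO(\sqrt R/\epsilon)$. Since the latest test, every weight has grown by between $0$ and $T/R$, so every gap has changed by at most $T/R$. Thus $\Delta=\sigma+T/R=\tO((T/\epsilon^2)^{1/3})$ suffices.

\paragraph{Lower bound.} Let $j=\max\{1,\min\{m-1,\lfloor(\epsilon T)^{2/3}\rfloor\}\}$. Then $j\le T$ and $\min\{\sqrt j/\epsilon,T/j\}\ge\sK/2$. Choose distinct edges $e_0,e_1,\dots,e_j$, and let $D=\{e_1,\dots,e_j\}$.

As $G$ is simple, for each $i\ge1$ some spanning tree $B_i$ contains $e_0$ and $e_i$. As $k\le n-1$, we can choose a set $L_i$ of $k-2$ other edges of $B_i$. Apply Lemma~\ref{lem:embed} with $h_i=0$ on $\{e_0,e_i\}$, $h_i=-1$ on $L_i$ and outside $B_i$, and $h_i=1$ on the rest of $B_i$. We get $N\ge\sK/28$.

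Suppose $z_{e_i}\ne0$. At time $iN$, delete from $B_i$ the set $L_i$ and the lighter of $e_0$ and $e_i$. The resulting $k$-partition has gap at least $N|z_{e_i}|/18$. It puts the two ends of $e_i$ together exactly when $z_{e_i}>0$.

Set $a_{e_i}=1$ if the output at time $iN$ puts these ends together, and $a_{e_i}=-1$ otherwise. If $N|z_{e_i}|/18\ge\Delta$, this sign is correct with probability at least $0.99$. Otherwise $|z_{e_i}|<18\Delta/N$. In both cases
\[
\Ex\big[\,|z_{e_i}|-a_{e_i}z_{e_i}\,\big]\le0.02+36\Delta/N .
\]
Lemma~\ref{lem:marg} now gives $\Delta>N/900$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}}

\paragraph{Hierarchies.} Use the levels $\tau_i=(1+\gamma)^i\le T$, $i\ge0$. There are at most $1+2\ln(T)/\gamma$ of them. For each level, maintain a forest $F_i$, initially empty.

As long as $F_i$ is not a spanning tree, let $A$ be the set of edges that join two of its components, where isolated nodes count as components. Run a threshold unit with $Q(w)=\max_{e\in A}w(e)$ and threshold $\tau_i$. When it fires, select a heaviest edge of $A$, add it to $F_i$, and start a new threshold unit at the same time step.

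Each level uses at most $2(n-1)$ units. By~\eqref{eq:budget}, all units are accurate to $\sigma=\tO(\varphi(n/\gamma)/\epsilon)$ with probability at least $1-\beta$. On this event, two facts hold after each step $t$.
\begin{itemize}
\item Every edge of $F_i$ has $w_t(e)>\tau_i-2\sigma$. This held when the edge was added, and weights never decrease.
\item Every edge with $w_t(e)\ge\tau_i+\sigma$ has both ends in one component of $F_i$.
\end{itemize}

Let $\hat w(e)$ be the largest $\tau_i$ with $e\in F_i$, or $0$ if there is none. Output a maximum spanning tree of $\hat w$ with its weights. Fix a pair of nodes, and write $u$ and $\hat u$ for its true and released values.

The first fact gives $\hat w\le w_t+2\sigma$, hence $\hat u\le u+2\sigma$. If $u-\sigma<1$, then $\hat u\ge0>u-\sigma-1$. Otherwise let $\tau_i$ be the largest level not exceeding $u-\sigma$. By the second fact, the pair is connected in $F_i$, so
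\[
\hat u\ge\tau_i>\frac{u-\sigma}{1+\gamma}\ge u-\sigma-\gamma u .
\]
In all cases $|\hat u-u|\le\gamma u+2\sigma$, since $\sigma\ge1$.

\paragraph{Clusters.} Let $R=\lfloor\log_{1+\gamma}T\rfloor+2$. Let $\sigma=\tO(1/(\epsilon\sqrt\gamma))$ be the accuracy given by~\eqref{eq:budget} for $2R$ units. The algorithm keeps a current output $\Pi_0$, initially $\bot$, and performs at most $R$ rounds.

In each round it runs a threshold unit with threshold $2\sigma$ and
\[
Q(w)=\max\Big\{0,\ \max_{\Pi\ne\Pi_0}\gap^\gamma_\Pi(w)\Big\}.
\]
This function is $2$-Lipschitz. It can be computed from a maximum spanning tree, because only one partition can have a positive gap. When the unit fires, the algorithm runs a stability test and replaces $\Pi_0$ by its result. The next round starts at the next time step.

Assume that all units are accurate. If a unit fires at time $t$, then some $\Pi\ne\Pi_0$ has $\gap^0_\Pi(w_t)\ge\gap^\gamma_\Pi(w_t)>\sigma$. The test returns this $\Pi$, and $\theta_\Pi(w_t)>\sigma\ge1$.

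Let $\Pi'$ be the next partition returned, at time $t'>t$. The partitions $\Pi$ and $\Pi'$ are distinct and both have $k$ parts, so some part of $\Pi$ meets two parts of $\Pi'$. Hence some edge of weight at least $\theta_\Pi(w_t)$ at time $t$ joins two parts of $\Pi'$. Weights never decrease, so
\[
\theta_{\Pi'}(w_{t'})>(1+\gamma)\,c_{\Pi'}(w_{t'})\ge(1+\gamma)\,\theta_\Pi(w_t).
\]
All weights are at most $T$. Therefore at most $R-1$ units fire, and a threshold unit is active at every time.

Now suppose $\gap^\gamma_\Pi(w_t)\ge3\sigma$. If the active unit fires at $t$, the test returns $\Pi$, which is the only partition with a positive gap. If it does not fire, then $Q(w_t)<3\sigma$, which forces $\Pi=\Pi_0$. So $\Delta=3\sigma$ works.

\paragraph{Lower bound.} Use the construction leading to~\eqref{eq:hier} with $j=1$ and $F_1$ a spanning tree. By~\eqref{eq:probe}, all weights at time $N$ are at most $7N/9$. Thus $7\gamma N/9+\alpha>N/576$, and $\gamma\le10^{-3}$ gives $\alpha>N/1100$. Since $N\ge\frac1{14}\min\{\varphi(n-1)/\epsilon,T\}$, the claim follows. \qed

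\end{document}
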